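# The Minimax Price of Optional Stopping in Two-Sample Testing with an Arbitrary Pooled Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The freedom to stop a test at any time usually costs an iterated logarithm in sample size. We determine this cost in the random labels framework of Lhéritier and Cazals, with balanced labels, when the label regression function is $s$-Hölder and the pooled distribution on $[0,1)^d$ is arbitrary. Sample sizes are worst-case over alternatives with mutual information at least $\varepsilon^2$, up to constants, as $\varepsilon\to0$.

For $s<d/4$, the best fixed-sample test needs $\varepsilon^{-(4s+2d)/(3s)}$ samples. A single sequential test that knows neither $s$ nor $\varepsilon$ attains the same order, so optional stopping and adaptation are both free. For $s\ge d/4$, the fixed-sample order is $\varepsilon^{-2-d/(2s)}$. Sequential testing then costs a factor $\sqrt{\log\log(1/\varepsilon)}$, which suffices always and is necessary along a sequence of values of $\varepsilon$. Finally, seeing all unlabeled positions in advance improves the exponent if and only if $s<d/4$.

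## 1 Introduction

### 1.1 Background

Lhéritier and Cazals [1] test the equality of two distributions by interleaving their samples at random and predicting the label $L$ of each position $Z$. Their test allows optional stopping. Its consistency comes from distribution-free regression, and its evidence accumulates at a rate governed by the mutual information $I(Z;L)$. Later work developed betting tests [2, 3] and obtained the optimal growth rate against every fixed alternative [4]. We ask how soon any such test can detect a small value of $I(Z;L)$. In keeping with distribution-free regression, we assume smoothness of the regression function and nothing about the law of $Z$.

Two iterated logarithms are to be expected. One is the price of not fixing the sample size [5, 6], and the other is the price of not knowing the smoothness [7]. A test with a given horizon can be made sequential without loss [8], but here one test must serve all signal strengths.

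At fixed sample size, $\varepsilon^{-2-d/(2s)}$ observations are necessary and sufficient to separate Hölder *densities* at $L^2$ distance $\varepsilon$ [9, 10]. With assumptions on the regression function instead, Kim, Lee and Lei [11] obtain the slower estimation rate, which is $\varepsilon^{-2-d}$ in the Lipschitz case.

The closest results concern distributions on $K$ symbols at total variation distance $\delta$. There the optimal sample size contains a term $K^{2/3}\delta^{-4/3}\log^{1/3}(1/\alpha)$ [12, 13, 14]. In the sequential bound of Fawzi et al. [15], this term carries a factor $(\log\log(1/\delta))^{1/3}$. On a fixed alphabet it is dominated by another term as $\delta\to0$. In our problem its analogue is the leading term when $s<d/4$, and we remove the iterated logarithm from it.

### 1.2 Contributions

Let $\alpha$ be the level, and put
$$\ell=\log(1/\alpha),\qquad A=\varepsilon^{-2-d/(2s)},\qquad B=\varepsilon^{-(4s+2d)/(3s)} .$$
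Since $B/A=\varepsilon^{-(d-4s)/(6s)}$, we have $B\gg A$ exactly when $s<d/4$. In the setting of Section 2, the optimal worst-case sample sizes have the following orders as $\varepsilon\to0$.

| | Fixed sample, $s$ and $\varepsilon$ known | Sequential | Sequential, all positions known in advance |
|---|---|---|---|
| $s<d/4$ | $\ell^{1/3}B$ | $\ell^{1/3}B$ | $A\sqrt{\log\log(1/\varepsilon)}$ |
| $s\ge d/4$ | $\ell^{1/2}A$ | $A\sqrt{\log\log(1/\varepsilon)}$ | $A\sqrt{\log\log(1/\varepsilon)}$ |

The lower bounds containing $\log\log$ hold along a sequence $\varepsilon\to0$. All other bounds hold for every small $\varepsilon$. The sequential upper bounds do not require knowledge of $s$.

The main result is the equality of the first two entries of the first row (Theorems 1 and 2). For Lipschitz regression functions, optional stopping is thus free exactly in dimensions $d\ge5$. The test compares labels of close pairs only in regions it has not used before. These regions are disjoint, so their masses, and with them the type I errors, are summable over time. When $s$ is known, a sequential predictor of the kind used in [1] attains the same order (Theorem 3).

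Theorem 4 gives the upper bounds of the second row. Theorem 5 quantifies the option, noted in [1], of giving the predictor all position data. That option lowers the exponent when $s<d/4$, and the iterated logarithm then returns.

## 2 Sequential Tests and their Sample Size

### 2.1 Problem Statement

We observe i.i.d. pairs $(Z_i,L_i)$. The label $L\in\{-1,1\}$ is a fair coin, and it selects the population from which $Z\in[0,1)^d$ is drawn. Let $\mu$ be the law of $Z$ and $m(z)=E[L\mid Z=z]$, so that $\int m\,d\mu=0$. The hypothesis $H_0$ that the populations coincide means that $m=0$ $\mu$-a.e. With natural logarithms,
$$\tfrac12\int m^2d\mu\le I(Z;L)\le\int m^2d\mu .$$

**Definition 1.** Let $s>0$ and $r=\lceil s\rceil-1$. The class $\mathcal A_s(\varepsilon)$ consists of the laws of $(Z,L)$ with $I(Z;L)\ge\varepsilon^2$ for which $m$ has a version in the unit Hölder ball of $\mathbb R^d$. That is, its derivatives of orders $0,\dots,r$ are bounded by 1, and those of order $r$ are $(s-r)$-Hölder with constant 1.

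Our upper bounds hold for every Borel law $\mu$. Our lower bounds use only laws with densities, as in [1], although these densities are not uniformly bounded.

Fix $\alpha\in(0,1/20]$ and $\beta\in(0,1/2]$. A *sequential test* is a possibly randomized rejection time $\tau$, a stopping time with $P(\tau<\infty)\le\alpha$ under every null law. A test *with lookahead* may also use the whole sequence $Z_1,Z_2,\dots$ from the start.

**Problem 1.** Let $N_\tau(\varepsilon)$ be the least $n$ such that $P(\tau\le n)\ge1-\beta$ throughout $\mathcal A_s(\varepsilon)$. Let $N_{\rm fix}(\varepsilon)$ be the least $n$ for which some level-$\alpha$ test on $n$ pairs has this power. How close to $N_{\rm fix}(\varepsilon)$ can one sequential test stay as $\varepsilon\to0$?

Without lookahead, $N_\tau\ge N_{\rm fix}$.

### 2.2 Notations

Positive constants $c,C$ depend only on $s,d,\beta$ and may change between occurrences. How small $\varepsilon$ must be may also depend on $\alpha$. We write $\mathcal D_j$ for the partition of $[0,1)^d$ into cubes of side $2^{-j}$.

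### 2.3 Lower Bounds

Part (a) below is Ingster's argument [9], and part (b) combines it with Farrell's [5]. Part (c) transplants the construction with heavy and light symbols from discrete closeness testing [12, 13, 14].

**Theorem 1.**

(a) For small $\varepsilon$, $N_{\rm fix}(\varepsilon)\ge c\,\ell^{1/2}A$.

(b) Every sequential test, even with lookahead, satisfies
$$\limsup_{\varepsilon\to0}\frac{N_\tau(\varepsilon)}{A\sqrt{\log\log(1/\varepsilon)}}\ge c .$$

(c) If $s<d/4$, then $N_{\rm fix}(\varepsilon)\ge c\,\ell^{1/3}B$ for small $\varepsilon$.

*Proof.* Take a smooth $\psi$ supported inside the unit cube, with $|\psi|\le1$ and $\int\psi=0$, equal to $+1$ and $-1$ on two subcubes of equal volume. Let $\psi_Q$ be its rescaled copy on $Q\in\mathcal D_j$, and put $K=2^{jd}$ and $y=c2^{-js}$. For small enough $c$, every function
$$m_\sigma=y\sum_Q\sigma_Q\psi_Q,\qquad \sigma_Q\in\{-1,0,1\},$$
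lies in the Hölder ball. If a mixture $\bar P$ has likelihood ratio $\Lambda$ with respect to $P_0$, every event $F$ satisfies
$$\bar P(F)^2\le P_0(F)\,E_0\Lambda^2. \tag{1}$$

(a) Let $\mu$ be uniform and let the $\sigma_Q$ be independent fair signs. These alternatives belong to $\mathcal A_s(\varepsilon_j)$, where $\varepsilon_j^2=y^2\int\psi^2/2$. With $n$ labels and an independent copy $\sigma'$ of $\sigma$,
$$E_0\Lambda^2=E\Big(1+\frac{2\varepsilon_j^2}{K}\sum_Q\sigma_Q\sigma'_Q\Big)^n\le e^{2n^2\varepsilon_j^4/K}\le e^{Cn^2/A(\varepsilon_j)^2}. \tag{2}$$
By (1), power $1/2$ requires $E_0\Lambda^2\ge1/(4\alpha)\ge e^{\ell/2}$. Taking the largest $j$ with $\varepsilon_j\ge\varepsilon$ proves (a).

(b) Lookahead does not change $\Lambda$, because $\mu$ is the same under all these laws. Put $n_j=\lfloor c_1A(\varepsilon_j)\sqrt{\log j}\rfloor$, with $c_1$ so small that (2) is at most $\sqrt j$ for $n=n_j$.

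Suppose that $N_\tau(\varepsilon_j)\le n_j$ for all large $j$. By (1) and (2), the $j$-th mixture gives $\{\tau\le n_j/j\}$ probability at most $\sqrt\alpha+o(1)<1/4$. It therefore gives $\{n_j/j<\tau\le n_j\}$ probability at least $1/4$, and (1) yields
$$P_0(n_j/j<\tau\le n_j)\ge \frac1{16\sqrt j}.$$
As $j$ runs through the large perfect squares, these events are disjoint, since $A(\varepsilon_j)$ grows geometrically. Their probabilities have an infinite sum, a contradiction. Finally, $\log j\sim\log\log(1/\varepsilon_j)$.

(c) Take the largest $j$ with $y\ge3\varepsilon$, and let $n=\lfloor c_2\ell^{1/3}B\rfloor$. Since $d>4s$, we have $\pi:=n/K\to0$.

Independently, make each cube *heavy* with probability $\pi$, and *light* otherwise. Give heavy cubes weight $1/n$ and light cubes weight $1/K$, and let $W\ge1$ be the total weight. Define $\mu$ by dividing the weights by $W$ and spreading each uniformly over the two distinguished subcubes of its cube.

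Under the null, $m=0$. Under the alternative, $m=m_\sigma$, with $\sigma_Q=0$ on heavy cubes and independent fair signs on light ones. The light mass tends to $1/2$ in probability, so the alternative belongs to $\mathcal A_s(\varepsilon)$ with probability $1-o(1)$.

Draw a Poisson$(2nW)$ number of pairs. Apply a given test to the first $n$, and accept if there are fewer. A test with the required level and power then rejects with probability at most $\alpha$ under the null mixture, and at least $1/2-o(1)$ under the alternative mixture. By (1), $E_0\Lambda^2\ge e^{\ell/2}$ for small $\varepsilon$.

The cubes are now independent. The count $N$ of a cube is Poisson$(2)$ if it is heavy and Poisson$(2\pi)$ if it is light. Put $p_N=P(\text{light}\mid N)$ and $\xi_i=L_i\psi_Q(Z_i)\in\{-1,1\}$. The likelihood ratio of one cube is
$$1+p_N\Big(\tfrac12\prod_{i\le N}(1+y\xi_i)+\tfrac12\prod_{i\le N}(1-y\xi_i)-1\Big).$$
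Given $N$, the bracket has null mean zero and second moment at most $2^Ny^4\,1_{N\ge2}$. Moreover,
$$P(N)\,p_N^2\le\frac{P(\text{light},N)^2}{P(\text{heavy},N)}\le\frac{e^22^N\pi^{2N-1}}{N!}.$$
Hence $E_0\Lambda^2\le(1+e^6y^4\pi^3)^K\le e^{Cn^3/B^3}$. This is a contradiction for small $c_2$. ∎

The proof of (b) uses one null law at all sample sizes, whereas the null laws in (c) depend on $n$. Section 4 shows that this difference is essential.

## 3 Witnesses from Partitioning Regression

A *witness* is specified by a finite family $\mathcal Q$ of disjoint Borel cells and a number $t\ge0$. Given $n$ training pairs, it is the function
$$f(z)=\frac1{N_Q}\sum_{i:\,Z_i\in Q}L_i\,e^{-t|z-Z_i|}\qquad(z\in Q\in\mathcal Q),$$
where $N_Q$ counts the training points in $Q$. We set $f=0$ on empty cells and outside the cells. Thus $|f|\le1$.

Write $\mu_Q=\mu(Q)$, discard cells of mass zero, and define
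$$e_Q=\Big(\iint_{Q\times Q}e^{-t|z-z'|}m(z)m(z')\,d\mu(z)\,d\mu(z')\Big)^{1/2},$$
$$\Gamma=\sum_Q\frac{e_Q^2}{\mu_Q+1/n},\qquad \Delta=\sum_Q\min\Big(\frac1n,\,n\mu_Q^2\Big),\qquad \Phi=\frac{n\Gamma^2}{\Gamma+\Delta}.$$
The kernel is positive semidefinite, so $e_Q$ is well defined. We have $e_Q\le\mu_Q$, $\Gamma\le1$ and $\Delta\le\min(1,|\mathcal Q|/n)$. For every nonempty subfamily $\mathcal Q'$, the Cauchy–Schwarz inequality gives
$$\Gamma\ge\frac{\big(\sum_{Q\in\mathcal Q'}e_Q\big)^2}{\sum_{Q\in\mathcal Q'}\mu_Q+|\mathcal Q'|/n}. \tag{3}$$

**Lemma 1.** The variables $G=\int fm\,d\mu$ and $V=\int f^2d\mu$ satisfy
$$EG\ge\Gamma,\qquad \operatorname{Var}G\le4\Gamma/n,\qquad EV\le2(\Gamma+\Delta),\qquad E\max(-G,0)\le1/n .$$

*Proof.* Write the kernel as $\langle g(z),g(z')\rangle$, with unit vectors $g(z)$ in a Hilbert space. Put $\nu_Q=\int_Qgm\,d\mu$, so that $\|\nu_Q\|=e_Q$. Let $\bar g_Q$ be the average of $L_ig(Z_i)$ in $Q$, or zero if $Q$ is empty. Then
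$$G=\sum_Q\langle\nu_Q,\bar g_Q\rangle,\qquad V\le\sum_Q\mu_Q\|\bar g_Q\|^2 .$$
Given the counts, the $\bar g_Q$ are independent. For $N_Q\ge1$ they have mean $\nu_Q/\mu_Q$ and total variance at most $1/N_Q$.

Put $\omega=n\mu_Q$ and $p=P(N_Q\ge1)$. Using $1-p\le e^{-\omega}$ and $E(N_Q+1)^{-1}\le1/\omega$, we get
$$\frac\omega{1+\omega}\le p\le\frac{2\omega}{1+\omega},\qquad E\frac{1_{N_Q\ge1}}{N_Q}\le\min\Big(\omega,1,\frac2\omega\Big)\le\frac3{1+\omega}.$$
The bounds on $EG=\sum_Q p\,e_Q^2/\mu_Q$ and on $EV$ follow.

The expected conditional variance of $G$ is at most $3\sum_Q e_Q^2/(1+\omega)=3\Gamma/n$. The indicators $1_{N_Q\ge1}$ are negatively correlated, so the variance of the conditional mean is at most $\sum_Q e_Q^2(1-p)\le\Gamma/n$.

Finally, $\max(-G,0)\le(G-EG)^2/(4EG)$ if $\Gamma>0$, and $G=0$ if $\Gamma=0$. ∎

On $n$ further pairs, compute $S=\sum L_if(Z_i)$ and $T=\sum f(Z_i)^2$. We say that the witness *rejects at threshold* $x\ge1$ if $S>\sqrt{2Tx}$. This is a split-sample statistic in the style of [16].

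**Lemma 2.** Under $H_0$, the witness rejects with probability at most $e^{-x}$. If $\Phi\ge100x/\beta$, then with probability at least $1-\beta/2$,
$$S\ge n\Gamma/2\quad\text{and}\quad T\le8n(\Gamma+\Delta)/\beta, \tag{4}$$
and the witness rejects.

*Proof.* The first claim is Hoeffding's inequality, given $f$ and the positions. By Lemma 1,
$$ES\ge n\Gamma,\qquad \operatorname{Var}S\le nEV+n^2\operatorname{Var}G\le6n(\Gamma+\Delta),\qquad ET\le2n(\Gamma+\Delta).$$
By the inequalities of Chebyshev and Markov, (4) fails with probability at most $24/\Phi+\beta/4\le\beta/2$. When (4) holds, $S^2\ge\beta\Phi T/32$ and $S>0$, which gives rejection. ∎

The next lemma, proved in Appendix A, finds a scale at which the signal is visible. Reducing a weak distance to several discrete scales goes back, in this context, to [17].

**Lemma 3.** There is an integer $J$, determined by $s,d,\varepsilon$, with $2^{Js}\asymp1/\varepsilon$ and the following property. Each law in $\mathcal A_s(\varepsilon)$ has a level $j=J-v\in[0,J]$ such that, for $t=2^j$ and every $0\le i\le j$,
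$$\sum_{Q\in\mathcal D_i}e_Q\ge\delta\,2^{-(j-i)d/2},\qquad\text{where }\ \delta=\frac{c\,\varepsilon\,2^{-vs}}{(1+v)^2}.$$

With $K=2^{jd}\asymp\varepsilon^{-d/s}2^{-vd}$, the condition $d>4s$ gives
$$\frac{\delta^4}{K}\ge \frac c{A^2},\qquad \frac{\delta^4}{K^2}\ge\frac{c(1+v)^2}{B^3}. \tag{5}$$

## 4 Free Optional Stopping via Fresh Cells

### 4.1 The Test

Divide the stream into epochs $k=1,2,\dots$. Epoch $k$ consists of an *anchor block*, a *training block* and a *test block*, each of $2^k$ pairs. It ends before time $6\cdot2^k$. The test $\tau^*$ stops at the end of the first epoch in which one of the following two rules rejects.

**Witness rule.** Evaluate a list of at most $32k^8$ witnesses at threshold $\log(128k^{10}/\alpha)$. The list contains $(\mathcal D_j,2^j)$ for $0\le j\le k^2$. It also contains the witnesses of Section 5.1, whose cells depend on the anchor block.

**Fresh-cell rule.** Let $i_k=\lceil(k+\sqrt k)/d\rceil$. Let $U_k$ be the union of the cubes of $\mathcal D_{i_k}$ containing a training point of epoch $k$. Its Lebesgue volume satisfies
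$$\operatorname{vol}(U_k)\le2^{-\sqrt k}. \tag{6}$$
For each starting epoch $a\le k$, define the fresh region
$$R_{a,k}=U_k\setminus(U_a\cup\dots\cup U_{k-1}).$$
Each test pair $(Z,L)$ with $Z\in U_k$ independently picks a partner $(Z',L')$, uniformly among the training pairs in its cube. Summing over these test pairs, put
$$\Psi_{a,k}=\max_{u\ge0}\ \sum LL'\,1\{Z\in R_{a,k},\ |Z-Z'|\le u\}.$$
The rule rejects if, for some $a\le k$,
$$\Psi_{a,k}\ge\sqrt{2\cdot2^k\,x_a},\qquad x_a=\log(4a^2/\alpha).$$

For fixed $a$, this is a square-root boundary with no iterated logarithm. The test depends only on $d$ and $\alpha$.

### 4.2 Type I and Type II Errors

**Lemma 4.** Under $H_0$, $P(\tau^*<\infty)\le\alpha$.

*Proof.* By Lemma 2, the witness rule contributes at most $\sum_k\alpha/(4k^2)<\alpha/2$.

For the other rule, let $n=2^k$ and let $N$ be the number of test points in $R_{a,k}$. Condition on everything except the labels of this test block. The products $LL'$, sorted by the distances $|Z-Z'|$, are then independent fair signs. If $N\ge1$, the maximal form of Hoeffding's inequality bounds the rejection probability by
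$$e^{-x_an/N}\le\frac Nn\,e^{-x_a},$$
where we used $x_a\ge1$ and $n/N-1\ge\log(n/N)$. If $N=0$, there is no rejection.

The unconditional probability is therefore at most $e^{-x_a}E\mu(R_{a,k})$. For fixed $a$ the regions $R_{a,k}$ are disjoint, so the sum over $k$ is at most $e^{-x_a}$. Finally, $\sum_ae^{-x_a}<\alpha/2$. ∎

The discarded regions might contain all the signal. By (6), however, they have small volume, and a signal confined to a small volume produces more close pairs. This gain pays for starting afresh at a later epoch $a$.

**Theorem 2.** For every $s<d/4$ and all small $\varepsilon$,
$$N_{\tau^*}(\varepsilon)\le C\ell^{1/3}B .$$
Consequently $N_{\rm fix}(\varepsilon)\asymp N_{\tau^*}(\varepsilon)\asymp\ell^{1/3}B$.

*Proof.* Let $M\ge1$ be a large constant, and choose $k$ such that $n=2^k\in[M\ell^{1/3}B,\,2M\ell^{1/3}B)$. Fix an alternative, and take $j,v,\delta,K$ from Lemma 3. By (5),
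$$\frac{n^2\delta^4}K\ge c\,\varepsilon^{-(d-4s)/(3s)},\qquad \frac{n^3\delta^4}{K^2}\ge cM^3\ell(1+v)^2. \tag{7}$$
We show that one of the rules of epoch $k$ rejects with probability at least $1-\beta$.

*Case 1: $j<i_k$.* Then $K\le n2^{\sqrt k}$. For the witness $(\mathcal D_j,2^j)$, inequality (3) gives $\Gamma\ge\delta^2/(1+K/n)$. Treating $K\le n$ and $K>n$ separately, we obtain
$$\Phi\ge c\min\Big(n\delta^2,\ \frac{n^2\delta^4}K,\ \frac{n^3\delta^4}{K^2}\Big).$$
The first term is at least the square root of the second, and the third is at least $2^{-\sqrt k}$ times the second. Since $k=O(\log(1/\varepsilon))$, (7) shows that $\Phi\ge\varepsilon^{-c}$ for small $\varepsilon$. The threshold is $O(\log k)$, so Lemma 2 applies.

*Case 2: $j\ge i_k$.* Condition on the epochs before $k$. Put $K'=|\mathcal D_{i_k}|\ge n2^{\sqrt k}$, and use $t=2^j$.

Assign each $Q\in\mathcal D_{i_k}$ to the least $a\in\{1,\dots,k\}$ such that $Q$ is disjoint from $U_a,\dots,U_{k-1}$. If $a\ge2$, then $Q\subset U_{a-1}$, because the partitions are nested. By (6), class $a$ has at most $K'2^{-\sqrt{a-1}}$ cubes, and this bound is at least $n$.

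By Lemma 3, some class $a$ has $\sum e_Q\ge\delta\sqrt{K'/K}/(2a^2)$. Let $\mathcal Q_{a,k}$ consist of all cubes of $\mathcal D_{i_k}$ disjoint from $U_a,\dots,U_{k-1}$. It contains class $a$. For the witness $(\mathcal Q_{a,k},2^j)$, inequality (3) gives
$$\Gamma\ge\frac{\delta^2K'/(4a^4K)}{2K'2^{-\sqrt{a-1}}/n}=\frac{n\delta^2}{K}\cdot\frac{2^{\sqrt{a-1}}}{8a^4}.$$
Since $2^{\sqrt{a-1}}\ge ca^6$, (7) yields
$$n\Gamma^2\ge cM^3\ell(1+v)^2a^4. \tag{8}$$

Now consider the sum over test pairs
$$S'=\sum LL'\,e^{-t|Z-Z'|}\,1\{Z\in R_{a,k}\}.$$
Because $e^{-t|z-z'|}=\int_0^\infty1\{|z-z'|\le u\}\,te^{-tu}du$, we have $S'\le\Psi_{a,k}$.

Given the training block, $S'$ is a sum of $n$ i.i.d. terms bounded by 1. Their mean is the variable $G$ of the witness just chosen. By Lemma 1, $ES'\ge n\Gamma$ and $\operatorname{Var}S'\le n+4n\Gamma\le5n$. Hence $\Psi_{a,k}\ge n\Gamma/2$ with probability at least $1-20/(n\Gamma^2)$.

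For large $M$, (8) gives $n\Gamma^2\ge\max(8x_a,20/\beta)$, whatever the value of $a$. The fresh-cell rule then rejects with probability at least $1-\beta$.

The last assertion follows from Theorem 1(c). ∎

### 4.3 A Sequential Predictor with the Same Sample Size

To bet a stake $\lambda\in[0,1/2]$ on a witness $f$ is to predict label $l$ at position $z$ with probability $(1+\lambda lf(z))/2$. The *wealth* of a predictor is its likelihood ratio against fair labels. The test of [1, Theorem 1] rejects when the wealth reaches $1/\alpha$.

**Theorem 3.** For each $s<d/4$ there is a sequential predictor without lookahead, depending only on $s$ and $d$, whose test satisfies $N_\tau(\varepsilon)\le C\ell^{1/3}B$ for small $\varepsilon$.

*Proof.* Put $\gamma=3/(4s+2d)$. We mix two families of predictors, which bet only in test blocks.

- For integers $k\ge1$, $j\ge0$ and $p\ge1$: bet $2^{-p}$ on $(\mathcal D_j,2^j)$ in epoch $k$ only.
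- For integers $a\ge1$, $w\in\mathbb Z$ and $p\ge0$, with $b=2^p$: in every epoch $h\ge a$, bet $\lambda_h=\min(1/2,\,b2^{-h/2})$ on $(\mathcal Q_{a,h},2^{\lfloor\gamma h\rfloor+w})$.

Each family has prior mass $1/2$. Within a family, the weight is proportional to the product of $(1+|\cdot|)^{-2}$ over the three integer parameters. We follow the two cases of Theorem 2, using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

In Case 1, take the largest dyadic $\lambda\le\beta\Gamma/(32(\Gamma+\Delta))$. On the event (4), the log-wealth is at least
$$\lambda S-\lambda^2T\ge\lambda n\Gamma/4\ge\beta\Phi/256 .$$
Since $\Phi\ge1$ and $\Gamma\le1$, we have $\lambda\ge c/n$, so the prior weight is at least $k^{-C}$. As $\Phi\ge\varepsilon^{-c}$, the mixture rejects.

In Case 2, take $w=j-\lfloor\gamma k\rfloor$ and the dyadic $b\in[\sqrt\ell,2\sqrt\ell)$. Then $|w|\le v+C\log(2M\ell)$. For each starting epoch $a\le k$, index the quantities $S,T,G,V$ by their epoch. The log-wealth at the end of epoch $k$ is at least $\lambda_knG_k-X_a$, where
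$$X_a=\Big|\sum_{h=a}^k\lambda_h(S_h-2^hG_h)\Big|+\sum_{h=a}^k\lambda_h^2T_h+\sum_{h=a}^{k-1}\lambda_h2^h\max(-G_h,0).$$

The witnesses are supported on the disjoint sets $R_{a,h}$, so $\sum_hV_h\le1$. Conditioning on all training blocks shows that the first two terms have means at most $b$ and $b^2$. By Lemma 1, applied conditionally on the earlier epochs, the third has mean at most $\sum_h\lambda_h\le3b$. Thus $EX_a\le20\ell$. By Markov's inequality and a union bound, with probability at least $1-\beta/2$,
$$X_a\le80a^2\ell/\beta\quad\text{for all }a\le k .$$

Now take the value of $a$ in (8), which is determined before epoch $k$. By Lemma 1, $G_k\ge\Gamma/2$ except with probability $16/(n\Gamma)\le\beta/2$. For small $\varepsilon$ we have $\lambda_k=b/\sqrt n$, so on this event
$$\lambda_knG_k\ge cM^{3/2}\ell(1+v)a^2 .$$
The sum of $\ell$, $X_a$ and the negative logarithm of the prior weight is at most $C\ell(1+v)a^2\log(2M)$. For large $M$, the mixture rejects. ∎

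Mixing this predictor equally with a pointwise universal one preserves the bound. By [1, Lemma 3], the result is also pointwise universal.

## 5 Smooth Alternatives and Unlabeled Positions

### 5.1 Smoothness at Least $d/4$

Local polynomial fits can be unstable when $\mu$ is arbitrary. We instead use the anchor block to build cells on which $m$ has constant sign. The tool is a basis of maximal volume, also known as a barycentric spanner [18].

Fix integers $r,j,p\ge0$ and $H\ge1$. Let $\phi(z)\in\mathbb R^q$ list the monomials of degree at most $r$. In each $Q\in\mathcal D_j$, the first $N=2^p$ points of the anchor block are the *anchors*. A cube with fewer points is dropped.

Among the anchors' vectors $\phi$, choose a basis of their span with maximal volume. By Cramer's rule, every anchor has coordinates in $[-1,1]$ in this basis. A point $z\in Q$ is *covered* if $\phi(z)$ lies in the span and has coordinates in $[-q,q]$. Group the covered points by the integer parts of $H$ times their coordinates. This gives at most $(2qH+1)^q$ cells per cube, with two properties.

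1. On each cell, a polynomial $P$ of degree at most $r$ oscillates by at most $(q/H)\max_{\rm anchors}|P|$.
2. A new point drawn from $\mu(\cdot\mid Q)$ is uncovered with probability at most $q/(N+1)$.

The first follows from linearity. For the second, take a basis of maximal volume among all $N+1$ points. It shows that all but at most $q$ of their vectors are combinations of at most $q$ of the others, with coefficients in $[-1,1]$. If the new point has this property, it is covered. Exchangeability gives the bound.

The list of $\tau^*$ includes these witnesses, with $t=0$, for all $r,j,p,H\le k^2$.

**Theorem 4.** For every $s\ge d/4$ and all small $\varepsilon$,
$$N_{\rm fix}(\varepsilon)\le C\ell^{1/2}A,\qquad N_{\tau^*}(\varepsilon)\le CA\sqrt{\log\log(1/\varepsilon)} .$$

*Proof.* Put $\eta=d/(4s)\le1$ and $r=\lceil s\rceil-1$. Consider blocks of size $n\ge MA$, where $M$ exceeds a large constant.

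*Choice of an amplitude.* Choose $y\in(0,1]$ at which $y^{2+\eta}\mu(|m|\ge y)$ is at least half its supremum. Put
$$\mathcal E=\{|m|\ge y\},\qquad \rho=\mu(\mathcal E),\qquad \zeta=y/\varepsilon .$$
Integrating the tail of $|m|$ gives $\varepsilon^2\le\int m^2d\mu\le C(y^{2+\eta}\rho)^{2/(2+\eta)}$. Hence $\rho\ge c\zeta^{-2-\eta}$ and $c\le\zeta\le1/\varepsilon$. For a constant $D\ge1$ chosen below, the set $\mathcal E'=\{|m|\ge Dy\}$ has mass at most $2\rho/D^2$.

Choose $j$ with $K=2^{jd}\asymp y^{-d/s}$ such that, on every cube of $\mathcal D_j$, $m$ is within $y/8$ of a Taylor polynomial of degree $r$. Put $\rho_*=\rho/\log(2/\rho)$. Then
$$\frac{n\rho_*y^2}{\sqrt K}\ge cM\zeta^{2+2\eta}\rho_*\ge cM\zeta^{\eta/2},\qquad \frac{n\rho_*}K\ge cM. \tag{9}$$
The second bound follows from the first because $y^2\sqrt K\le Cy^{2-2\eta}\le C$.

*Choice of cubes.* Keep the cubes satisfying
$$\mu(\mathcal E\cap Q)\ge\max\Big\{\frac{\rho\mu_Q}4,\ \frac\rho{4K},\ \frac{D^2\mu(\mathcal E'\cap Q)}8\Big\}.$$
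Each of the three conditions discards at most $\rho/4$ of the mass of $\mathcal E$. By the pigeonhole principle, there is a dyadic $\theta\in[\rho/4,1]$ such that the kept cubes with $\theta/2<\mu(\mathcal E\mid Q)\le\theta$ carry mass at least $c\rho_*$ of $\mathcal E$.

Take $N=F/\theta$, where the constant $F$ is a power of two. For each of these cubes, the following hold.

- Its expected count in the anchor block is at least $n\rho/(4K\theta)\ge2N$, by (9) and for large $M$. By Chebyshev's inequality, it is dropped with probability at most $2/F$.
- It has an anchor in $\mathcal E'$ with probability at most $N\mu(\mathcal E'\mid Q)\le8F/D^2$.
- If it is not dropped, its uncovered part has expected mass at most $q\mu_Q/N\le2q\mu(\mathcal E\cap Q)/F$.

Choose $F$, and then $D$, so that $(2+2q)/F+8F/D^2\le\beta/4$. By Markov's inequality, with probability at least $1-\beta/2$, a mass $c\rho_*$ of $\mathcal E$ is covered in cubes having no anchor in $\mathcal E'$. We work on this event, which depends only on the anchor block.

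*Size of the signal.* Take $H=\lceil4q(D+1)\rceil$. In the cubes just described, the Taylor polynomial is at most $(D+1)y$ in absolute value at the anchors. By property 1, $m$ oscillates by at most $y/2$ on each cell. A cell $Q$ that meets $\mathcal E$ therefore has $e_Q\ge y\mu_Q/2$.

By (3) and (9), $\Gamma\ge cy^2\rho_*$. Also $\Delta\le CK/n$. Using (9) again,
$$\Phi\ge c\min\Big(n\Gamma,\frac{n^2\Gamma^2}K\Big)\ge c\min\big(\varepsilon^{-\eta/2},\,M^2\zeta^\eta\big). \tag{10}$$
The parameters used satisfy $|j-J|+p\le C\log(2+\zeta)$, with $J$ as in Lemma 3.

*Conclusion.* For $\tau^*$, take $M=M_0\sqrt{\log\log(1/\varepsilon)}$ and the first epoch with $2^k\ge MA$. For small $\varepsilon$, our witness is on the list and its threshold is at most $C\log\log(1/\varepsilon)$. By (10), Lemma 2 applies when $M_0$ is a large constant.

For the fixed-sample test, take $M=M_0\sqrt\ell$ and use one epoch with the above $r$ and $H$. Evaluate witness $(j,p)$ at threshold $\ell+\log(1/\pi_{j,p})$, where the probabilities $\pi_{j,p}$ are proportional to $(1+|j-J|)^{-2}(1+p)^{-2}$. The level is at most $\alpha$. Our witness has threshold at most $\ell+C\log(2+\zeta)$, so (10) and Lemma 2 apply again. ∎

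### 5.2 Lookahead

**Theorem 5.** There is a sequential test with lookahead, depending only on $d$ and $\alpha$, such that for every $s>0$ and all small $\varepsilon$,
$$N_\tau(\varepsilon)\le CA\sqrt{\log\log(1/\varepsilon)} .$$

*Proof.* By the strong law of large numbers, the positions almost surely determine the masses of all dyadic cubes. For $K=2^{jd}$, split $\mathcal D_j$ into classes. Class $0$ has $\mu_Q\le1/K$, and class $u\ge1$ has $2^{u-1}/K<\mu_Q\le2^u/K$.

Add each class to the list of $\tau^*$, with $t=2^j$, for $j,u\le k^2$. The list still has at most $2(k^2+1)^4\le32k^8$ entries, so Lemma 4 holds. Theorem 4 covers $s\ge d/4$.

Let $s<d/4$, and take the first $n=2^k\ge MA$, with $M=M_0\sqrt{\log\log(1/\varepsilon)}$. At the level given by Lemma 3, some class $u\le jd+1$ has
$$\sum e_Q\ge\delta_u:=\frac{\delta}{2(1+u)^2}.$$
This class has at most $K_u=2^{1-u}K$ cubes, each of mass at most $2/K_u$. Therefore
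$$\Gamma\ge\frac{\delta_u^2}{1+K_u/n},\qquad \Delta\le\min\Big(\frac{K_u}n,\frac{4n}{K_u}\Big).$$
By (5),
$$\frac{n\Gamma^2}\Delta\ge\frac{n^2\delta_u^4}{16K_u}\ge\frac{cn^2\delta^4}K\ge cM^2 .$$

Also $n\Gamma\ge\frac12\min(n\delta_u^2,\,n^2\delta_u^2/K_u)$. The second term is at least $cM^2$, since $\delta_u\le1$. The first is at least $c\,\varepsilon^{2-d/(2s)}k^{-8}$, since $\delta_u\ge c\,\varepsilon^2k^{-4}$, and this exceeds $M^2$ for small $\varepsilon$.

Thus $\Phi\ge cM^2$, and Lemma 2 applies for large $M_0$. ∎

## 6 Conclusion

For balanced labels, Hölder regression functions and an arbitrary pooled law, the bounds above give the best worst-case sample size that any refinement of the test of [1] can reach. Optional stopping costs only a constant factor exactly when $s<d/4$. In that range the hardest pooled laws depend on the sample size, and a test can spend its error probability according to the mass of the regions it uses. The statement is a minimax one: for the uniform pooled law, the iterated logarithm of Theorem 1(b) remains.

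Two questions are left open. The test of Theorem 2 adapts to $s$ at no cost, while the predictor of Theorem 3 uses $s$, and it would be useful to have one predictor that does both. It also remains to find the sequential rate when only finitely many unlabeled positions accompany each label.

## Appendix A. Proof of Lemma 3

Choose a smooth, compactly supported $\varphi$ with integral 1 and vanishing moments of orders $1,\dots,r$. Put $\varphi_j=2^{jd}\varphi(2^j\cdot)$, and define
$$m_0=\varphi_0*m,\qquad m_j=(\varphi_j-\varphi_{j-1})*m\quad(j\ge1).$$
Convolution with $\varphi_j$ preserves polynomials of degree at most $r$. Subtracting a Taylor polynomial of $m$ therefore gives
$$\|m-\varphi_j*m\|_\infty\le C_02^{-js},\qquad \|\partial^\kappa m_j\|_\infty\le C2^{j(|\kappa|-s)}\quad(|\kappa|\le d),$$
where we may take $C_0\ge1$.

Let $J$ be the least integer with $C_02^{-Js}\le\varepsilon/2$. Since $\|m\|_{L^2(\mu)}\ge\varepsilon$,
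$$\sum_{j=0}^J\int m_jm\,d\mu\ge\|m\|^2_{L^2(\mu)}-\frac\varepsilon2\|m\|_{L^2(\mu)}\ge\frac{\varepsilon^2}2 .$$
Hence some $j=J-v$ satisfies
$$\int m_jm\,d\mu\ge\frac{\varepsilon^2}{4(1+v)^2}. \tag{11}$$

The Fourier transform of $e^{-|x|}$ is a positive multiple of $(1+|\xi|^2)^{-(d+1)/2}$, which is at least $(1+|\xi|^2)^{-d}$. For a smooth, compactly supported $F$ and a finite signed measure $\nu$, Fourier inversion and the Cauchy–Schwarz inequality give
$$\Big|\int F\,d\nu\Big|^2\le C\|F\|_{H^d}^2\iint e^{-|x-x'|}\,d\nu(x)\,d\nu(x'), \tag{12}$$
where $H^d$ is the Sobolev space of order $d$.

Let $Q\in\mathcal D_i$ with $i\le j$. The cube $2^jQ$ has side $2^{j-i}\ge1$. Take a smooth cutoff $\chi$ equal to 1 on $2^jQ$ and vanishing at sup-norm distance more than 1 from it, with derivatives bounded independently of $i$ and $j$. The function $F(x)=\chi(x)m_j(2^{-j}x)$ satisfies $\|F\|_{H^d}\le C2^{-js}2^{(j-i)d/2}$.

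Apply (12), with $\nu$ the image of $1_Qm\,d\mu$ under $z\mapsto2^jz$. This gives
$$\Big|\int_Qm_jm\,d\mu\Big|\le C2^{-js}\,2^{(j-i)d/2}\,e_Q .$$
Summing over $Q$, and using (11) and $2^{js}\ge c2^{-vs}/\varepsilon$, proves the lemma. ∎
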